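# What does sample-path stability estimate? Rounding boundaries, phase transitions and the mode of the Hill plot

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample-path stability algorithm estimates a positive extreme value index (EVI) by rounding a path of estimates, locating its longest constant run and taking a mode within that run. We determine what it estimates for the Hill, power mean and Lehmer estimators and their linear and nonlinear reduced-bias (RB) versions. As published, the algorithm is attracted to rounding boundaries and is inconsistent. With a slowly growing number of decimals, it finds the flattest point of a population curve. For a class of Burr models it is then consistent under the linear correction of the Hill estimator and inconsistent under a nonlinear one. Our main result concerns the mode step alone. For the Hill plot with a monotone population curve, rounded to a grid of step $n^{-1/2}$, the mode attains the optimal rate without knowledge of the second-order parameter $\rho$ if $\rho<-1$, and is inconsistent if $\rho>-1$. The limit law is that of the most visited level of a Brownian motion with drift. On the same grid, the longest-run step loses a power of $n$. A mode computed on the logarithmic scale attains the optimal rate for every $\rho<0$.

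## 1. Introduction and theoretical framework

Semi-parametric estimates of the EVI $\xi$ depend on the number $k$ of upper order statistics. In applications they are usually plotted against $k$, and a value is read from a stable part of the plot. The sample-path stability algorithm of Gomes et al. (2013) and Caeiro and Gomes (2016) automates this practice, and is implemented in the R package `tea`.

Henriques-Rodrigues, Caeiro and Gomes (2026), hereafter HCG, apply the algorithm to ten estimators on a series of river flows. They obtain

$$0.5545,\ 0.5450,\ 0.5446,\ 0.5150,\ 0.5450,\ 0.5250,\ 0.4750,\ 0.5148,\ 0.5650,\ 0.5149 .$$

Every one of these numbers is within $0.0005$ of an odd multiple of $0.005$. This raises the question of what the algorithm estimates, and whether the most stable level of a plot can be a good estimator at all.

Rate-optimal choices of $k$ are available from other principles (Hall and Welsh, 1985; Drees and Kaufmann, 1998). Among heuristic rules, the minimum distance procedure was analysed by Drees et al. (2020). Schneider et al. (2021) note the lack of theory for a related stability rule, and Belzile and Davison (2026) give a recent review. The closest work is that of Drees, de Haan and Resnick (2000). They compute how much of the Hill plot lies near the true value, and find in favour of the logarithmic scale of Resnick and Stărică (1997). Here the problem is to locate the most visited level, which requires uniform control of the time spent near all levels. We know of no earlier limit theory for this level or for the rounding algorithm.

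### 1.1 Background and theoretical framework

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of an i.i.d. sample from a distribution $F$ on $(0,\infty)$. Put $Q(s)=F^{\leftarrow}(1-s)$ and $r=-\rho>0$. We work in a smooth version of the Hall–Welsh class:

$$\gamma(s):=-\frac{sQ'(s)}{Q(s)}=\xi\,\phi(s^{r}),\qquad 0<s<1, \tag{1}$$

where $\xi>0$, $\phi\in C^3[0,1)$ is positive, $\phi(0)=1$ and $\phi'(0)=\beta\ne0$. The Burr and generalized Pareto models have $\phi(z)=1/(1-z)$. The Fréchet and half-$t$ models also satisfy (1).

We write w.h.p. for "with probability tending to one". The symbol $C$ denotes a constant and $\ell$ a power of $\log n$; both may change from line to line.

Sections 2 and 3 define the paths and the selection rules. Section 4 contains the asymptotic results and their proofs. Section 5 returns to the river flows, and Section 6 concludes.

## 2. Classes of EVI-estimators and their sample paths

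Let $M^{(q)}_{k,n}=k^{-1}\sum_{i\le k}(\log X_{n-i+1:n}-\log X_{n-k:n})^q$. The power mean and Lehmer estimators are

$$\hat\xi^{\rm PM}(p,k)=\Big(\frac{M^{(p)}_{k,n}}{\Gamma(p+1)}\Big)^{1/p}\ \ (p>0),\qquad \hat\xi^{\rm L}(p,k)=\frac{M^{(p)}_{k,n}}{pM^{(p-1)}_{k,n}}\ \ (p\ge1).$$

Their bias coefficients are $b=\{1-(1+r)^{-p}\}/(pr)$ and $b=(1+r)^{-p}$, respectively. For $p=1$ both equal the Hill (1975) estimator $H(k)$. We study the paths

$$T(k)=\hat\xi^{\bullet}(p,k)\,g\big(b\beta(k/n)^r\big),\qquad g(x)\in\{1,\ 1-x,\ e^{-x},\ 2-e^x\}. \tag{2}$$

These are the classical estimators and the three RB versions compared by HCG. A path with $p=1$ is called *Hill-type*.

For $g\ne1$ we treat $(\rho,\beta)$ as known, as in the efficiency comparisons of HCG, except in Theorem 4.3. The classical paths do not involve these parameters.

The *population curve* $h(s)$ is obtained from (2) by replacing $k/n$ by $s$ and $M^{(q)}_{k,n}$ by

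$$m_q(s)=\xi^q\int_0^1\Big(\int_x^1\phi(s^rw^r)\,\frac{dw}{w}\Big)^q dx .$$

By dominated convergence, $m_q$ and $h$ are $C^3$ functions of $z=s^r\in[0,1)$, and $h(0)=\xi$. The coefficient of $z$ in $h$ is $\xi b\beta$ if $g=1$, and zero otherwise. In the latter case we assume that the coefficient of $z^2$ is nonzero. Thus, as $s\to0$,

$$h(s)=\xi+cs^\kappa+O(s^{\kappa+r}),\qquad h'(s)=c\kappa s^{\kappa-1}\{1+O(s^r)\}, \tag{3}$$

where $c\neq0$, with $\kappa=r$ for classical paths and $\kappa=2r$ for RB paths. Define $k_0$ and $a_n$ by

$$a_n=|c|(k_0/n)^\kappa=\xi k_0^{-1/2}.$$

Then $k_0\asymp n^{2\kappa/(1+2\kappa)}$ has the order of the optimal level, and $a_n\asymp n^{-\kappa/(1+2\kappa)}$ is the corresponding optimal rate.

## 3. Sample-path stability rules

An *$\varepsilon$-cell* is an interval $[(i-\frac12)\varepsilon,(i+\frac12)\varepsilon)$ with $i\in\mathbb Z$. A *run* is a set of consecutive levels $k$ on which $T(k)$ stays in one cell. We consider three rules, with ties broken arbitrarily.

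**PS$(\varepsilon)$.** Take a longest run for the $\varepsilon$-cells, and an $(\varepsilon/100)$-cell visited most often during that run. Let $k^*$ be the last such visit, and return $T(k^*)$.

**MODE$(\varepsilon)$.** Take an $\varepsilon$-cell visited most often by the whole path. Let $k^*$ be the last visit, and return $T(k^*)$.

**LOGMODE.** Return a maximizer $\tilde\xi$ of

$$x\mapsto\sum_k k^{-1/4}\,\mathbf 1\{|H(k)-x|\le\tfrac12k^{-3/4}\}.$$

This sum is a kernel estimate, with bandwidth $k^{-3/4}$, of the occupation density of the Hill plot drawn against $\log k$.

The published algorithm is PS$(10^{-j_n})$ on $1\le k<n$. Here $j_n$ is the least number of decimals at which the rounded estimates are not all equal. Except in Theorem 4.3, we restrict the path to $k\le\theta n$ for a fixed $\theta\in(0,1)$.

## 4. Asymptotic results

### 4.1 Approximation of the sample paths

**Lemma 4.1.** *Let $R(k)=T(k)-h(k/n)$ and fix $\eta>0$. W.h.p., for all $n^\eta\le j\le k\le\min(2j,\theta n)$,*

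$$|R(k)|\le\ell k^{-1/2},\qquad |R(k)-R(j)|\le\ell\,\sqrt{k-j}\,/k. \tag{4}$$

*Proof.* Write $X_{n-i+1:n}=Q(V_i)$, where $V_1<\dots<V_n$ are uniform order statistics. Put $y=\log Q$, $N(v)=\#\{i:V_i\le v\}$ and $G(v)=N(v)-nv$. Bernstein's inequality on a grid of step $1/n$ gives, w.h.p.,

$$|G(v)-G(w)|\le\ell\big(1+\sqrt{n|v-w|}\big)\quad\text{for all }v,w\in[0,1]. \tag{5}$$

Also $V_1>n^{-2}$ w.h.p.

Call a sequence *regular* if it satisfies (4). With $v_k=V_{k+1}$ we have $nv_k-k=1-G(v_k)$. Hence $D_0(k)=(nv_k-k)/k$ is regular by (5).

For $q>0$, let $K(v,x)=q\{y(vx)-y(v)\}^{q-1}\gamma(vx)/x$. Then

$$kM^{(q)}_{k,n}=\int_0^1N(v_kx)K(v_k,x)\,dx,\qquad m_q(v)=\int_0^1xK(v,x)\,dx .$$

Therefore

$$M^{(q)}_{k,n}=(1+D_0)\,m_q\big((1+D_0)k/n\big)+D_q,\qquad D_q(k)=\frac1k\int_0^1G(v_kx)K(v_k,x)\,dx .$$

By (1), $|K|+|v\partial_vK|\le Cx^{-1}\log^{q-1}(1/x)$ for $v$ bounded away from 1. This bound integrates to at most $\ell$ over $[n^{-2},1]$. The range $x<n^{-2}$, where $N(v_kx)=0$, contributes $O(1)$ to the last integral. So $D_q$ is regular by (5).

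Finally, $R(k)=\Psi(k/n,D(k))$, where $D$ is a vector of regular sequences and $\Psi(s,0)=0$. Both $\nabla_D\Psi$ and $s\partial_s\nabla_D\Psi$ are bounded near $D=0$, because $m_q$ is a positive $C^3$ function of $s^r$. The mean value theorem gives (4). ∎

Suppose that $h'$ has no zero in $(0,\theta]$, so that $|h'(s)|\asymp s^{\kappa-1}$. If $j,k$ are as in the lemma and $|T(k)-T(j)|\le\varepsilon$, then

$$C^{-1}(k-j)k^{-1}(k/n)^\kappa\le\varepsilon+\ell\sqrt{k-j}/k .$$

Hence

$$k-j\le C\varepsilon k(n/k)^\kappa+\ell(n/k)^{2\kappa}. \tag{6}$$

**Lemma 4.2.** *For a Hill-type path there is, on a suitable probability space, a Brownian motion $W$ such that w.h.p., for all $k\le\theta n$,*

$$|T(k)-h(k/n)-\xi W(k)/k|\le e(k):=\ell\{k^{-1}+(k/n)^rk^{-1/2}\}. \tag{7}$$

*Proof.* The variables $E_i=i\log(V_{i+1}/V_i)$ are i.i.d. standard exponential. We have $kH(k)=\sum_{i\le k}\gamma(V_i^*)E_i$ for some $V_i^*\in[V_i,V_{i+1}]$.

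W.h.p., $\max E_i\le\ell$, $V_i^*\le\ell i/n$ and $|\log(nV_i^*/i)|\le\ell i^{-1/2}$. The last two bounds follow from (5) and $V_1>n^{-2}$. Replacing $\gamma(V_i^*)$ by $\gamma(i/n)$ therefore changes the sum by at most $\ell(k/n)^r\sqrt k$.

Summation by parts gives the same bound for $\sum_{i\le k}\{\gamma(i/n)-\xi\}(E_i-1)$. Moreover, $\sum_{i\le k}\gamma(i/n)=km_1(k/n)+O(1)$. By Komlós, Major and Tusnády (1976), we may arrange that

$$\max_{k\le n}\Big|\sum_{i\le k}(E_i-1)-W(k)\Big|=O_p(\log n).$$

This proves (7) for $g=1$. In general, multiply by the correction factor, which is $1+O((k/n)^r)$, and use $|W(k)|\le\ell\sqrt k$. ∎

### 4.2 A bounded number of decimals

Let $\mathcal B_j=(\mathbb Z+\frac12)10^{-j}$ be the set of rounding boundaries at $j$ decimals. The published choice of $j_n$ is bounded in probability, since $h$ is not constant.

**Theorem 4.3.** *Apply PS$(10^{-j_n})$ on $1\le k<n$, where $j_n\geq0$ is bounded in probability. The parameters $(\rho,\beta)$ may be replaced by consistent estimators.*

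*(i) The ratio $k^*/n$ is bounded away from zero in probability.*

*(ii) Unless $k^*=n-1$, the estimate $T(k^*)$ lies within $|T(k^*+1)-T(k^*)|$ of $\mathcal B_{j_n}\cup\mathcal B_{j_n+2}$.*

*(iii) Suppose that $Q(1-)=0$, $g(b\beta)\ne0$ and $\xi\notin\bigcup_j\mathcal B_j$. Then*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|T(k^*)-\xi|\le\eta\big)=0 .$$

*Consequently, any interval $T(k^*)\pm C|T(k^*)|/\sqrt{k^*}$ has coverage tending to zero.*

*Proof.* We may work on the event $j_n\le J$. An estimated correction factor converges in $C^1$ on compact subsets of $(0,1]$. By Lemma 4.1, for $k/n$ in a compact subset of $(0,1)$, both $R(k)$ and $T(k+1)-T(k)$ therefore tend to zero uniformly in probability.

There is a closed interval of values of $s$ on which $h$ avoids $\mathcal B_0\cup\dots\cup\mathcal B_J$. So w.h.p. some run has length at least $n/C$. A coarse cell meets at most 101 fine cells, which gives $k^*\ge n/(101C)$ and proves (i).

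At $k^*+1$ the path has left either the coarse cell or the fine cell. This proves (ii).

For (iii), fix $\theta\in(\frac12,1)$. If $k^*\le\theta n$, then (i) and (ii) place $T(k^*)$ within $o_p(1)$ of a locally finite set that does not contain $\xi$. If $k>\theta n$, then

$$M^{(p)}_{k,n}\ge\tfrac13\{y(\tfrac12)-y(\theta)+o_p(1)\}^p .$$

For $p\ge1$ we also have $M^{(p)}_{k,n}/M^{(p-1)}_{k,n}\ge(M^{(p)}_{k,n})^{1/p}$, by Jensen's inequality. Since $y(1-)=-\infty$ and $g(b\beta)\neq0$, taking $\theta$ close to 1 makes $|T(k)|>\xi+1$ for all $k>\theta n$, w.h.p.

The statement on coverage follows from the displayed limit and (i). ∎

### 4.3 A growing number of decimals

The natural remedy is to let the mesh tend to zero. Extend $|h'|$ to $s=0$ by its limit in $[0,\infty]$, and let $S$ be the set of its minimizers on $[0,\theta]$.

**Theorem 4.4.** *Suppose that $h'$ has finitely many zeros in $(0,\theta]$. Let $\varepsilon=\varepsilon_n\to0$, with $\varepsilon_n\ge n^{-\alpha}$ for some $\alpha<1/3$. For both PS$(\varepsilon)$ and MODE$(\varepsilon)$,*

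$$\operatorname{dist}\big(T(k^*),h(S)\big)\xrightarrow{p}0 .$$

*If $\kappa<2$ and $h'$ has a zero in $(0,\theta]$, then $S$ may be replaced by $S\setminus\{0\}$.*

In particular, when $h'$ has no zero in $(0,\theta]$, both rules are consistent if $\kappa>1$ and inconsistent if $\kappa<1$.

*Proof.* By Lemma 4.1, $R(k)=o(\varepsilon)$ uniformly for $k\ge n^{2/3}$, w.h.p. Also $n^{2/3}=o(n\varepsilon)$. Visits and runs can thus be counted on the curve $h$, after enlarging or shrinking the cells by $o(\varepsilon)$, with an error $o(n\varepsilon)$. Each rule returns a value in a cell whose number of visits is at least the length of the longest run.

Let $\mu=\min|h'|$ and $\mu'>\mu$. On some interval $0<|h'|<\mu'$, so there is a run of length at least $\{1-o(1)\}n\varepsilon/\mu'$.

Now consider the cells at distance at least $\eta$ from $h(S)$. On their preimages, $|h'|\ge\mu_\eta>\mu$. Each receives at most $\{1+o(1)\}Dn\varepsilon/\mu_\eta$ visits, where $D$ is the number of monotone branches of $h$. Since $D=1$ when $\mu>0$, we can choose $\mu'<\mu_\eta/D$. This proves the first claim.

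For the second claim only $1<\kappa<2$ needs attention, since otherwise $0\notin S$. By (3), cells at distance at least $\eta$ from $h(S\setminus\{0\})$ receive $O(n\varepsilon^{1/\kappa})=o(n\sqrt\varepsilon)$ visits.

Just to the left of a zero $s_*>0$ of $h'$, the function $h$ is strictly monotone and $h''$ is bounded. Hence $h'^2\le C|h-h(s_*)|$ there. Crossing a cell within $3\varepsilon$ of $h(s_*)$ therefore produces a run of length at least $n\sqrt\varepsilon/C$. ∎

The choice of correction can thus decide whether the algorithm is consistent.

**Corollary 4.5.** *Consider the Burr model with $-1<\rho<-1/2$. Let $p=1$, let $\theta$ be sufficiently close to 1, and let $\varepsilon_n$ be as in Theorem 4.4. Both rules are inconsistent for $g=1$ and consistent for $g=1-x$. For $g=2-e^x$, both converge in probability to $\min h<\xi$.*

*Proof.* Here $m_1=\xi\sum_{j\ge0}z^j/(1+jr)$ with $z=s^r$, and $b=1/(1+r)$.

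For $g=1$ we have $h'>0$ and $\kappa<1$. For $g=1-x$, the coefficient of $z^j$ in $h/\xi$ is

$$\frac{(j-1)r^2}{(1+r)(1+jr)(1+(j-1)r)},\qquad j\ge1,$$

so $h'>0$ and $\kappa>1$. Theorem 4.4 settles both cases.

For $g=2-e^x$, the coefficient is $(1-A_j)/(1+jr)$, where

$$A_j=\sum_{i=1}^j\frac{b^i}{i!}\,\frac{1+jr}{1+(j-i)r}.$$

We have $A_1=1$ and $A_2=\frac32(1+2r)/(1+r)^2>1$. Each summand decreases with $j$. Keeping only the decrease of the terms $i=j-1$ and $i=j$ gives, for $j\ge2$,

$$\frac{j!}{b^{j+1}}(A_j-A_{j+1})\ge jr^2+j(j-1)r^2\frac{1+r}{1+2r}-r-\frac1{j+1}\ge\frac{(5r+1)(2r-1)}3>0 .$$

Since $b<\log2$, we have $h(s)\to+\infty$ as $s\to1$. So the coefficients with $j\geq2$ change sign exactly once, from negative to positive.

After division by a suitable power of $z$, the derivative $dh/dz$ is then strictly increasing. Hence $h$ has a single stationary point in $(0,1)$, which is a minimum below $\xi$. As $\kappa=2r<2$, the second part of Theorem 4.4 applies. ∎

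The corollary includes the Burr model with $\rho=-0.8$, for which the simulations of HCG favour the nonlinear correction at the optimal level.

### 4.4 The limiting occupation density

Let $B$ be a standard Brownian motion. We use the joint continuity of its local time $L^x_u$, and the fact that $\sup_xL^x_1$ has moments of all orders (Barlow and Yor, 1982).

**Lemma 4.6.** *Let $\kappa>0$. Let $d\in C^1[\tau,2\tau]$, with $t^{1-\kappa}d'(t)$ between two positive constants. The occupation measure of $B(1/t)+d(t)$, $\tau\le t\le2\tau$, has a continuous, compactly supported density $\lambda_\tau$. For each $\eta>0$,*

$$\mathbb E\sup_x\lambda_\tau(x)\le\begin{cases}C\tau^{3/2},&\tau\le1,\\ C\tau^{1-\kappa+\eta},&\tau\ge1,\end{cases}$$

*where $C$ depends only on $\kappa$, $\eta$ and the two constants.*

*Proof.* In the time $u=1/t$, the process is a Brownian motion with a monotone drift whose slope has magnitude of order $\tau^{1+\kappa}$. In terms of its local time, $\lambda_\tau(x)=\int u^{-2}dL^x_u$, and $u^{-2}\le4\tau^2$.

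Divide $[1/(2\tau),1/\tau]$ into $N=\lceil\tau^{1+2\kappa}\rceil$ pieces of length $\Delta$. On each piece the drift has bounded Cameron–Martin norm. By Girsanov's theorem, the Cauchy–Schwarz inequality and scaling, the local time of a piece is continuous, and its maximum has $L^q$ norm at most $C_q\sqrt\Delta$. For $\tau\le1$ there is only one piece, and the result follows.

For $\tau\ge1$ we have $\Delta\asymp\tau^{-2-2\kappa}$, and the drift moves by at least $\sqrt\Delta/C$ across each piece. Suppose that the ranges on two pieces whose indices differ by $m\ge2$ intersect. Then $B$ oscillates by at least $(m-1)\sqrt\Delta/C$ during a time $(m+1)\Delta$, which has probability at most $Ce^{-m/C}$.

By a union bound, the largest number of pieces that visit a common level has $L^2$ norm at most $C\log(2N)$. Therefore

$$\mathbb E\sup\lambda_\tau\le C_q\tau^2\log(2N)\,N^{1/q}\sqrt\Delta .$$

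Take $q$ large. ∎

Put

$$Y(t)=B(1/t)+t^\kappa,\qquad t>0 .$$

For $\omega\in\{0,1\}$ with $\kappa+\omega>1$, let $\Lambda_{\kappa,\omega}$ be the density of the measure $\int_0^\infty t^{-\omega}\mathbf 1\{Y(t)\in\cdot\}\,dt$. Summing Lemma 4.6 over dyadic $\tau$ shows that it is a uniform limit of compactly supported continuous functions. It therefore attains a positive maximum.

Most visited points of Brownian motion were studied by Bass and Griffin (1985). The weighted version needs its own uniqueness proof. We use a convexity device similar to that of Kim and Pollard (1990), applied to the duration of a piece of the path.

**Proposition 4.7.** *Almost surely, $\Lambda=\Lambda_{\kappa,\omega}$ has a unique maximizer, denoted by $\chi_{\kappa,\omega}$.*

*Proof.* Let $L$ be the local time of $Z(u)=B(u)+u^{-\kappa}$, so that $\Lambda(x)=\int_0^\infty u^{\omega-2}dL^x_u$. Fix rationals $x_1<x_2$ with midpoint $\bar x$. It suffices to show that, almost surely, $\Lambda$ does not have both a maximizer $x_-\le x_1$ and a maximizer $x_+\ge x_2$.

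Let $\sigma_1$ be the first hitting time of $\bar x$. Let $\sigma_j'$ be the first exit from $(x_1,x_2)$ after $\sigma_j$, and $\sigma_{j+1}$ the first return to $\bar x$ after $\sigma_j'$. These times are finite and increase to infinity.

Fix $j$ and put $D=\sigma_j'-\sigma_j$. Let $\mathcal G$ be generated by the path up to $\sigma_j$ and the shifted path $Z(\sigma_j'+\cdot)$. Given the past at $\sigma_j$, the law of $Z(\sigma_j+\cdot)$ is equivalent to Wiener measure, since its drift has a square-integrable derivative. Under Wiener measure, $D$ has a density and is independent of the shifted path. Hence the conditional law of $D$ given $\mathcal G$ has no atoms.

No local time accumulates outside $(x_1,x_2)$ during $[\sigma_j,\sigma_j']$. For such $x$ we therefore have $\Lambda(x)=\Phi(x,D)$, where

$$\Phi(x,v)=\int_0^{\sigma_j}u^{\omega-2}dL_u^x+\int_0^\infty(\sigma_j+v+w)^{\omega-2}d\tilde L^x_w$$

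and $\tilde L$ is the local time of the shifted path. The functions

$$M_-(v)=\sup_{x\le x_1}\Phi(x,v),\qquad M_+(v)=\sup_{x\ge x_2}\Phi(x,v)$$

are $\mathcal G$-measurable, finite and convex on $(0,\infty)$. They are differentiable off a countable set. The points where they agree but have different derivatives are isolated zeros of $M_+-M_-$, so these also form a countable set. Almost surely, $D$ avoids both sets.

If $x_-$ and $x_+$ both exist, then $M_-(D)=M_+(D)$, and the differentiable functions $\Phi(x_\pm,\cdot)$ touch $M_\pm$ from below at $D$. Equating derivatives gives

$$\int_{\sigma_j'}^\infty u^{\omega-3}dL_u^{x_-}=\int_{\sigma_j'}^\infty u^{\omega-3}dL_u^{x_+}\qquad\text{for every }j .$$

The two integrals over $[\sigma_j',\sigma_{j+1}')$ are thus equal. During this interval the path visits at most one of $x_-$ and $x_+$, so both integrals vanish. Since $Z(0+)=+\infty$, the level $x_-$ is not visited before $\sigma_1'$ either. Hence $\Lambda(x_-)=0$, a contradiction. ∎

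### 4.5 Asymptotic comparison with the optimal level

We now state the main result. In parts (i) and (ii), the mesh corresponds to rounding to $\lceil\frac12\log_{10}n\rceil$ decimals, whatever the model.

**Theorem 4.8.** *Let $T$ be Hill-type, suppose that $h'$ has no zero in $(0,\theta]$, and let $\varepsilon_n\asymp n^{-1/2}$.*

*(i) If $\kappa>1$, then MODE$(\varepsilon_n)$ satisfies*

$$\frac{T(k^*)-\xi}{a_n}\xrightarrow{d}\operatorname{sgn}(c)\,\chi_{\kappa,0}.$$

*(ii) If $\kappa<1$, there is an $\eta>0$ such that MODE$(\varepsilon_n)$ satisfies $\mathbb P(|T(k^*)-\xi|>\eta)\to1$.*

*(iii) For the Hill path and every $\rho<0$, LOGMODE satisfies*

$$\frac{\tilde\xi-\xi}{a_n}\xrightarrow{d}\operatorname{sgn}(c)\,\chi_{-\rho,1}.$$

*In (i) and (iii), the condition on $h'$ can be dropped if the path is restricted to $k\le n/\log n$.*

*Proof.* Put $\varsigma=\operatorname{sgn}(c)$. Define a standard Brownian motion $B$ and a drift $d_n$ by

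$$B(1/t)=\frac{\varsigma W(k_0t)}{t\sqrt{k_0}},\qquad d_n(t)=\frac{h(k_0t/n)-\xi}{\varsigma a_n}.$$

The functions $d_n$ satisfy the hypothesis of Lemma 4.6 with constants independent of $n$. Let $\lambda_{n,\tau}$ be the corresponding densities.

By Lemma 4.2 and the modulus of continuity of $W$, w.h.p. and uniformly for $k=\lfloor k_0t\rfloor$,

$$\frac{T(k)-\xi}{\varsigma a_n}=B(1/t)+d_n(t)+O\big(e(k)/a_n\big). \tag{8}$$

Write sums over $k$ as integrals over $t$. By (8), the block $\tau\le t\le2\tau$ contributes at most

$$Ck_0^{3/2}\{\varepsilon+e(k_0\tau)\}\sup\lambda_{n,\tau} \tag{9}$$

visits to any interval of length $\varepsilon$.

**Parts (i) and (iii).** Set $(\omega,\varepsilon(k))=(0,\varepsilon_n)$ in (i) and $(\omega,\varepsilon(k))=(1,k^{-3/4})$ in (iii). Define

$$\Lambda_n(x)=a_nk_0^{\omega-1}\sum_k\frac{k^{-\omega}}{\varepsilon(k)}\,\mathbf 1\{|T(k)-\xi-\varsigma a_nx|\le\varepsilon(k)/2\},$$

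using half-open intervals in (i).

In (iii), the normalized estimate maximizes $\Lambda_n$. In (i), it is within $o(1)$ of a maximizer of $\Lambda_n$ over a grid of vanishing step. By Proposition 4.7, it suffices to prove that

$$\sup_x|\Lambda_n(x)-\Lambda_{\kappa,\omega}(x)|\xrightarrow{p}0, \tag{10}$$

where the limit is built from $B$ and has a law that does not depend on $n$.

*Step 1: only a middle range $k_-\le k\le k_+$ matters.*

In (i), take $k_-=n^{1/2+\eta}$ and $k_+=n^{1-\eta}$, with $\eta$ small. By (6) on dyadic blocks, the levels outside this range make $O(n^{1/2+\kappa\eta})$ visits to any cell. In $\Lambda_n$, this count is divided by a quantity of order

$$k_0^{3/2}\varepsilon_n\asymp n^{1/2+(\kappa-1)/(1+2\kappa)},$$

so it is negligible. Within the range, $e(k)=o(\varepsilon_n)$, because $\kappa>1$ implies $r>1/2$.

In (iii), take $k_-=k_0^{1/2}$ and $k_+=k_0t_+$, where $t_+=k_0^{1/(1+6\kappa)}$. The levels below $k_-$ contribute $O(a_nk_-^{3/4})=O(k_0^{-1/8})$. By (6), a dyadic block at $k=k_0t\ge k_+$ contributes at most

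$$C\big\{a_nk^{-1/4}+t^{-\kappa}+\ell k_0^{1/4}t^{-(1+8\kappa)/4}\big\}.$$

This is bounded by a negative power of $n$, and there are $O(\log n)$ blocks. Within the range,

$$e(k)/\varepsilon(k)\le\ell\big\{k_-^{-1/4}+k_0^{-1/4}t_+^{(1+4\kappa)/4}\big\}\to0 .$$

*Step 2: reduction to a compact set of times.* By (9), a dyadic block in the middle range contributes at most $C\tau^{-\omega}\sup\lambda_{n,\tau}$ to $\Lambda_n$. By Lemma 4.6, the sum of these bounds over the blocks outside $[1/M,M]$ has expectation tending to zero as $M\to\infty$, uniformly in $n$. Here we use $\kappa+\omega>1$. The same holds for $\Lambda_{\kappa,\omega}$.

*Step 3: convergence on $[1/M,M]$.* The rescaled bandwidth $w(t)=\varepsilon(k_0t)/a_n$ tends to zero. It has order $(k_0/n)^{1/2}$ in (i) and $k_0^{-1/4}$ in (iii). By (3),

$$d_n(t)-t^\kappa=O\big((k_0/n)^r\big).$$

This is $o(w)$ in (i) because $r>1/2$, and in (iii) because $(k_0/n)^r\asymp k_0^{-1/2}$. By (8), the contribution of $[1/M,M]$ to $\Lambda_n(x)$ therefore lies between the two quantities

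$$\{1\pm o(1)\}\int_{1/M}^M\frac{t^{-\omega}}{w(t)}\,\mathbf 1\big\{|Y(t)-x|\le\{1\pm o(1)\}w(t)/2\big\}\,dt .$$

Split $[1/M,M]$ into finitely many intervals on which $w$ is almost constant. The weighted occupation density of $Y$ on each interval is uniformly continuous. Both bounds thus converge, uniformly in $x$, to the weighted occupation density on $[1/M,M]$. This proves (10).

In both cases $k_+=o(n/\log n)$. By (3), $h'$ has no zero in a right neighbourhood of the origin. The last assertion of the theorem follows.

**Part (ii).** The values $T(k)$ with $\theta n/2\le k\le\theta n$ lie w.h.p. in a fixed bounded interval. Hence some cell has at least $c_0n\varepsilon_n$ visits, for a constant $c_0>0$. We now bound the visits to an arbitrary cell from levels $k\le\delta n$. Write $s=k/n$ and take $\eta$ small.

The levels $k\le n^{1/2-\eta}$ contribute $o(n\varepsilon_n)$.

Next consider $n^{1/2-\eta}\le k\le n^{3/4}$. By Lemma 4.6 and Markov's inequality, w.h.p. $\sup\lambda_{n,\tau}\le n^\eta\tau^{1-\kappa}$ for all the relevant dyadic blocks. Since $k_0^{3/2}\tau^{1-\kappa}\asymp ns^{1-\kappa}$ and $r\ge\kappa/2$, the bound (9) is at most

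$$\ell n^{1/2+2\eta}\big(s^{1-\kappa}+s^{r+1/2-\kappa}\big)\le\ell n^{1/2+2\eta-(1-\kappa)/8}.$$

These blocks also contribute $o(n\varepsilon_n)$ in total.

Finally, summing (6) over the dyadic blocks in $n^{3/4}\le k\le\delta n$ gives at most $C\delta^{1-\kappa}n\varepsilon_n+\ell n^{\kappa/2}$ visits.

Choose $\delta$ with $C\delta^{1-\kappa}<c_0/2$. Then $k^*>\delta n$ w.h.p., and so $|T(k^*)-\xi|\ge|h(\delta)-\xi|-o_p(1)$. ∎

The critical value is thus $\rho=-1$ for the Hill plot, and bias reduction moves it to $\rho=-1/2$. The last theorem shows that part (i) fails if the longest-run step is kept.

**Theorem 4.9.** *Let $T$ be Hill-type with $\kappa>1$, and suppose that $h'$ has no zero in $(0,\theta]$. Let $\varepsilon\asymp n^{-\alpha}$, where $\kappa/(1+2\kappa)<\alpha\le1/2$. Then PS$(\varepsilon)$ satisfies*

$$|T(k^*)-\xi|=n^{-(1-\alpha)\kappa/(1+\kappa)+o_p(1)},$$

*which exceeds $a_n$ by a positive power of $n$.*

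*Proof.* Define $k_1$ by $\varepsilon k_1=(n/k_1)^\kappa$, and put $m=(\varepsilon k_1)^2$. The quantities $m$, $k_1/m$, $k_1/k_0$ and $n/k_1$ all have the order of positive powers of $n$.

Fix a small $\eta>0$. We show that w.h.p. every longest run lies in $[k_1n^{-\eta},k_1n^\eta]$. This suffices: by (3) and (4), $|T(k)-\xi|\asymp(k/n)^\kappa$ on that range, and $(k_1/n)^\kappa=(n\varepsilon)^{-\kappa/(1+\kappa)}$.

*There is a long run.* On $[k_1,2k_1]$ the path moves a distance of order $m^{-1/2}\gg\varepsilon$, in steps of size at most $\ell/k_1=o(\varepsilon)$. So it comes within $\varepsilon/4$ of the centre of a cell. By (4), over the next $i\le m$ steps it moves by at most $\varepsilon(Ci/m+\ell\sqrt{i/m})$. Hence there is a run of length $m'=\lfloor m/\ell\rfloor$, for a suitable power $\ell$ of $\log n$.

*No run of this length reaches $k_1n^\eta$.* Otherwise (6) would give

$$m'\le Cmn^{-\eta(\kappa-1)}+\ell mn^{-2\kappa\eta},$$

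which is false for large $n$.

*No run of this length reaches below $k_1n^{-\eta}$.* Such a run would contain $\lfloor m'/2\rfloor$ consecutive levels in $[m'/2,2k_1n^{-\eta}]$. These include at least $n^{\eta/2}$ adjacent blocks $[j,k]$ of length $\nu=\lfloor mn^{-\eta}\rfloor$. For each block,

$$W(k)-W(j)=k\Big\{\frac{W(k)}k-\frac{W(j)}j\Big\}+\frac{\nu W(j)}j .$$

Use (7), the inequality $|T(k)-T(j)|\le\varepsilon$, and the facts that $r>1/2$ and $\alpha\leq1/2$. We obtain

$$|W(k)-W(j)|\le Ck\varepsilon+\ell\nu m^{-1/2}+\ell=o(\sqrt\nu).$$

The probability that, from some starting level, $n^{\eta/2}$ adjacent increments of length $\nu$ are all smaller than $\sqrt\nu$ in absolute value is at most $n(0.7)^{n^{\eta/2}}$. This tends to zero. ∎

## 5. The hydrological case study revisited

The table compares the estimates in Table 6 of HCG with the nearest point of $\mathcal B_2$. The last column gives the scale $\hat\xi/k^*$ of one step of a Hill path at the selected level. The prefixes RB and NRB correspond to $g=1-x$ and $g=2-e^x$.

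| Estimator | $k^*$ | Estimate | Boundary | Distance $\times10^4$ | $(\hat\xi/k^*)\times10^4$ |
|---|---|---|---|---|---|
| H | 942 | 0.5545 | 0.555 | 5 | 5.9 |
| RBH | 3028 | 0.5450 | 0.545 | 0 | 1.8 |
| RBPM(1.5) | 3043 | 0.5446 | 0.545 | 4 | 1.8 |
| RBPM(4) | 2792 | 0.5150 | 0.515 | 0 | 1.8 |
| RBL(1.5) | 3140 | 0.5450 | 0.545 | 0 | 1.7 |
| RBL(2) | 2793 | 0.5250 | 0.525 | 0 | 1.9 |
| NRBPM(1.1) | 1329 | 0.4750 | 0.475 | 0 | 3.6 |
| NRBPM(1.5) | 3589 | 0.5148 | 0.515 | 2 | 1.4 |
| NRBL(1.5) | 5101 | 0.5650 | 0.565 | 0 | 1.1 |
| NRBL(2) | 2849 | 0.5149 | 0.515 | 1 | 1.8 |

This is the pattern predicted by Theorem 4.3(ii) with $j_n=0$. That statement is deterministic, so serial dependence in the data does not affect it. The third and fourth decimals of these estimates reflect the rounding grid. The reported standard errors are proportional to $\hat\xi/\sqrt{k^*}$, a form that Theorem 4.3(iii) shows to be asymptotically invalid even for independent data.

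## 6. Conclusions and future work

The published algorithm selects a rounding boundary, and with a slowly vanishing mesh it selects the flattest point of the population curve. For Hill-type paths on a fine grid, its two steps behave differently. The longest run loses a power of $n$, while the mode attains the optimal rate when $\kappa>1$. Taking the mode of the Hill plot on the logarithmic scale removes the restriction on $\rho$, and requires no estimate of a second-order parameter.

These results are asymptotic, and we have not studied finite-sample performance. Three cases of Theorem 4.8 remain open: the critical value $\kappa=1$, RB paths with estimated $(\rho,\beta)$, and paths with $p\ne1$.
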